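# Federated policy selection with random deadlines: when more learners help, and by how much

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies federated motion planning in which the Cloud only selects the policy with the best self-reported score, as in the FedGen algorithm of Yuan, Xu and Zhu. We ask whether additional learners can make such a Cloud statistically more accurate. Suppose that $m$ learners hold $n$ environments each and choose among $N$ policies. If the score is the empirical Kruzkov cost, the worst-case optimality gap grows like $\sqrt{\log m/n}$, and the Cloud comes to prefer policies that collide. If the score counts missed random deadlines, an estimate of the same cost, the gap falls like $\log N/\sqrt{n\log(mN)}$ until it reaches $\log N/n$. No one-round selection protocol has a better rate, and none has a better large-deviation threshold. We also find the exact threshold for every fixed number of rounds and extend the upper bound to infinite policy classes.

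## 1 Introduction

A motion planner generalizes zero-shot if it performs well in new environments without further training. This is usually formulated as minimizing an expected cost over an unknown distribution of environments [1, 2]. For one learner with $n$ environments, the best worst-case optimality gap has order $\sqrt{\log N/n}$ for $N$ policies and $\sqrt{d/n}$ for a class of dimension $d$ [3, 4].

When the environments are spread over $m$ learners, a Cloud can combine the learners' work in two ways. It can average, which gives a speedup linear in $m$ [5]. Or it can select. In FedGen [1], each learner uploads a policy together with its empirical cost, and the Cloud broadcasts the best report. This needs no arithmetic on policies and can be implemented by minimum consensus.

In Theorem 3.7 of [1], $m$ affects only the probability that some learner starts near an optimum. The authors observe that their Table 3 shows more, since the performance itself improves with $m$. This leads to our question. *Suppose that local optimization is no obstacle. Can a Cloud that only selects beat the statistical limit of a single learner, although the selected policy has been scored on only $n$ environments?*

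Existing tools suggest that it cannot. A union bound over the learners gives a gap of order $\sqrt{\log(mN)/n}$, which grows with $m$. Work on Goodhart's law and best-of-many sampling shows that strong selection favors the candidates whose score noise has the heaviest tail [6, 7]. On the other hand, extreme observations are informative in Tippett's combination of tests (see [8]) and in endpoint estimation under noise [9]. These works concern independently scored candidates, one hypothesis, or one parameter. To our knowledge, the optimality gap attainable by selection among learners has not been determined.

**Contribution statement.** We show that the answer depends on the score.

- (C1) With the score of FedGen, the worst-case gap increases with $m$. No deterministic function of the arrival times repairs this.
- (C2) With random deadlines, the worst-case gap decreases with $m$. It passes from order $n^{-1/2}$ to order $n^{-1}$ without any realizability or margin assumption. The winning score also yields a safety certificate.
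- (C3) For finite classes, this rate is minimax optimal among one-round selection protocols for all $m,n,N$. For $K$ rounds we obtain the exact large-deviation threshold.

**Distinction statement.** We take the problem and the Cloud update from [1] and use none of its theorems. Several ingredients are known: discounting as a random horizon [10], Bernoulli rounding of bounded costs [11], binomial tail inversion [12], and large ghost samples [13, 14]. Our hard instances are of the hide-and-seek type [15], and Lemma 4.5 is related to the analysis of private selection [16]. The new results are the improvement with $m$, which holds even when learners train on their scoring samples, and its optimality.

*Notations.* The superscript $[i]$ marks quantities of learner $i$. Logarithms are natural, and $\mathrm{kl}(y\|r)$ is the relative entropy between Bernoulli laws. For independent $S\sim\mathrm{Bin}(n,r)$ and $V\sim\mathrm{Unif}(0,1)$, let
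$$F_r(x)\triangleq P(S+V\le x).$$
This function is continuous and nondecreasing in $x$, and nonincreasing in $r$.

## 2 Problem Formulation

### 2.1 Motion planning with zero-shot generalization

A task $\xi=(E,x_{int})$ consists of an environment and an initial state, drawn from an unknown distribution. The robot obeys $x_{t+1}=f(x_t,u_t)+d_E(x_t,u_t)$. Its arrival time under policy $\theta\in\Theta$ is $t(\xi,\theta)\in\{1,2,\dots,\infty\}$, where $\infty$ means collision or failure to arrive. Define
$$J(\xi,\theta)\triangleq1-e^{-(t(\xi,\theta)-1)},\qquad \eta(\theta)\triangleq\mathbb E[J(\xi,\theta)],\qquad \eta_*\triangleq\inf_\theta\eta(\theta).$$
The *gap* of $\theta$ is $\eta(\theta)-\eta_*$. The Kruzkov cost in [1] is $1-e^{-t}=1-e^{-1}+e^{-1}J$, so gaps there equal ours divided by $e$. Since failure gives $J=1$, policy $\theta$ arrives safely with probability at least $1-\eta(\theta)$.

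Every distribution of arrival-time vectors in $\{1,2,\infty\}^N$ comes from a planning problem. Take state space $\mathbb R$, inputs $\{1,\dots,N\}$, $f=0$, start $0$, goal $\{1\}$, obstacle $\{-1\}$, and $d_E(2,\cdot)=1$. A policy amounts to its first input $j$. The values $d_E(0,j)=1,2,-1$ give arrival times $1,2,\infty$. We therefore describe examples by their arrival times.

### 2.2 Federated selection

There are $m$ independent learners. Learner $i$ scores policies on i.i.d. tasks $\xi^{[i]}_1,\dots,\xi^{[i]}_n$. A *report* is a policy together with its score. As in FedGen, the Cloud broadcasts the report $(\hat\theta,\hat s)$ with the smallest score received so far. In FedGen, the score is the empirical mean of $J$ plus a constant depending on the sample size.

Our lower bounds allow much more. The *view* of a learner consists of its tasks and its private random numbers. In each round of a *$K$-round selection protocol*, every learner computes a real score from its view and the earlier broadcasts. Different learners may use different rules. The Cloud finds the smallest score, breaking ties by index, and broadcasts the winner's index and entire view. The output is any function of the $K$ broadcasts.

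Let $\epsilon^*(m,n,N)$ be the infimum of those $\epsilon$ for which some one-round protocol has gap at most $\epsilon$ with probability at least $3/4$ on every problem with $N$ policies.

## 3 Algorithm Statement

We first explain why the score has to change. We then state the algorithm and its guarantees, which are proved in Section 4.

### 3.1 Deterministic scores

**Theorem 3.1.** *Suppose that every learner reports every policy, and that ties among reports are broken uniformly at random.*

*(T1, Deterioration). Use the score of FedGen. For all $m\ge2$ and $n\ge 1$, there is a two-policy problem on which, with probability at least $1-e^{-\sqrt m/16}$,*
$$\eta(\hat\theta)-\eta_*=\min\Big\{\frac1{10},\sqrt{\frac{\log m}{12n}}\Big\}.$$
*Moreover, for each $\beta\in(0,1/e)$ there is a two-policy problem whose optimal policy never collides, while with probability at least $1-(1-\beta^n)^m$ the selected policy has collision rate $1-\beta$.*

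*(T2, Need for randomization). Let the score be any fixed function $\phi$ of the $n$ arrival times. There is a two-policy problem with $\liminf_{m\to\infty}\mathbb E[\eta(\hat\theta)-\eta_*]\ge1/4$.* ∎

### 3.2 The deadline rule

Let $T$ be a positive integer with $P(T\ge t)=e^{-(t-1)}$, independent of the task. Then $P(t(\xi,\theta)>T\mid\xi)=J(\xi,\theta)$. The Kruzkov cost is thus the probability of missing a random deadline. Our rule draws that deadline instead of integrating over it.

> **Algorithm 1 (Deadline rule)**
>
> 1. *Initialization.* Learner $i$ draws independent deadlines $T^{[i]}_1,\dots,T^{[i]}_n$ and $V^{[i]}\sim\mathrm{Unif}(0,1)$. These and its tasks form its *scoring sample*, which stays fixed.
> 2. *Learner-based update.* Learner $i$ generates policies by any method and reports them with the score
> $$s^{[i]}(\theta)\triangleq\#\{l: t(\xi_l^{[i]},\theta)>T_l^{[i]}\}+V^{[i]}.$$
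> 3. *Cloud update.* The Cloud broadcasts the report $(\hat\theta,\hat s)$ with the smallest score so far. Steps 2 and 3 may be repeated any finite number of times.

For fixed $\theta$, the score $s^{[i]}(\theta)$ has distribution function $F_{\eta(\theta)}$.

### 3.3 Performance guarantees

Let $s^{[i]}_{loc}$ be the smallest score that learner $i$ reports before it uses any broadcast. These variables are independent across learners.

**Assumption 3.2** *(Local search).* There are $p\in[0,1]$ and $\omega\in(0,1]$ such that $P(s_{loc}^{[i]}\le x)\ge\omega F_p(x)$ for all $i$ and $x$. ∎

The algorithm needs neither $p$ nor $\omega$. The assumption holds in the following two cases.

- Conditionally on its scoring sample, each learner has probability at least $\omega$ of finding a policy that scores no worse than a fixed minimizer of $\eta$. Then $p=\eta_*$. Exact minimization gives $\omega=1$.
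- Each learner trains on separate data and, with probability at least $\omega$, reports some policy with $\eta\le p$.

For $\gamma\in(0,1/4]$, define the certificate
$$\bar\eta\triangleq\sup\{r\in[0,1]:F_r(\hat s)\ge\gamma/(mN)\},\qquad\sup\emptyset\triangleq0.$$

**Theorem 3.3.** *Suppose that each learner's reports lie in a set of at most $N$ policies that is independent of its scoring sample. Then Algorithm 1 has the following properties.*

*(T3, Generalized safety). With probability at least $1-\gamma$, we have $\eta(\hat\theta)\le\bar\eta$. On this event, $\hat\theta$ arrives safely with probability at least $1-\bar\eta$.*

*(T4, Optimality gap). If Assumption 3.2 holds and $\omega m\ge e\log(1/\gamma)$, then with probability at least $1-\gamma$,*
$$\bar\eta\le p+\frac{\Lambda}{\sqrt{n\log(mN/\gamma)}}+\frac\Lambda n,\qquad\Lambda\triangleq\log\frac{N\log(1/\gamma)}{\omega\gamma}.\qquad∎$$

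The set in Theorem 3.3 may be a fixed class. It may also consist of $N$ iterates of a neural network trained on separate data.

For infinite classes with unrestricted reuse of the scoring samples, we use the *pseudo-dimension* of the arrival times. This is the VC dimension of the functions $f_\theta(\xi,T)\triangleq\mathbf 1\{t(\xi,\theta)>T\}$. We assume the usual measurability conditions, which hold for countable $\Theta$.

**Theorem 3.4** *(Infinite classes). Suppose that the pseudo-dimension is at most $d$, where $1\le d\le n$. Let Assumption 3.2 hold, with $\gamma\le1/4$ and $\omega m\ge e\log(1/\gamma)$. Put $\ell\triangleq\min\{n,\,2d+\log(m/\gamma)\}$. For an absolute constant $C$, with probability at least $1-4\gamma$,*
$$\eta(\hat\theta)\le p+C\,\frac{d\log(2\ell/d)+\log(1/(\omega\gamma))}{\sqrt{n\ell}}.\qquad∎$$

The next two theorems show that the deadline rule is optimal.

**Theorem 3.5** *(Minimax rate). For all $m,n\ge1$ and $N\ge2$,*
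$$\frac{\Gamma}{50}\le\epsilon^*(m,n,N)\le11\,\Gamma,\qquad\Gamma\triangleq\min\Big\{1,\frac{\log N}{\sqrt{n\min\{n,\log(mN)\}}}\Big\}.$$
*The upper bound is attained by Algorithm 1 with exact local minimization.* ∎

**Theorem 3.6** *(Exact threshold). Fix $0<p<p'<1$, $a,b>0$ and $K\ge1$. Let $n\to\infty$ with $n^{-1}\log N\to a$ and $n^{-1}\log m\to b$. Define*
$$q\triangleq\min\{y\in[0,p]:\mathrm{kl}(y\|p)\le b\},$$
$$a_K\triangleq(K-1)\,\mathrm{kl}(p\|p')+\mathrm{kl}(q\|p')-\mathrm{kl}(q\|p).$$

*(T5, Achievability). If $a<a_K$, there are $K$-round protocols with $P(\eta(\hat\theta)<p')\to1$ uniformly over problems with $\eta_*\le p$. For $K=1$, Algorithm 1 with exact local minimization does this.*

*(T6, Converse). If $a>a_K$, then for every sequence of $K$-round protocols there are problems with $\eta_*=p$ on which $P(\eta(\hat\theta)<p')\to0$.* ∎

### 3.4 Discussion

*(Why extra noise helps).* The winner is a learner with an unusually lucky sample. Under the empirical cost, the amount of luck available to a policy depends on its spread, so risky policies win. Under the deadline score, the law of the score depends only on $\eta$. At tail probability $1/m$, raising $\eta$ by $\epsilon$ makes the same luck rarer by a factor exponential in $\epsilon\sqrt{n\log m}$, as long as $\log m\le n$. A more extreme winner is therefore stronger evidence of a good policy.

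*(Learners versus sample sizes).* In the worst case, one round of selection among $m$ learners is worth, up to constants, a single learner with $n\log(mN)/\log N$ environments. This holds until $\log(mN)$ reaches $n$. The gain is only logarithmic in $m$. A Cloud that adds up all learners' evaluations of all policies attains $\sqrt{\log N/(mn)}$, so Theorem 3.5 also measures the price of selection.

*(Learners versus rounds).* In $a_K$, the number of learners enters only through $q$. Each additional round contributes $\mathrm{kl}(p\|p')$, the contribution of one ordinary learner. The benefit of a large population is thus collected once, however the rounds are organized.

*(Limitations).* The improvement with $m$ concerns the worst case, and we do not claim monotonicity on each problem. Assumption 3.2 is a condition on the local optimizer, and we do not verify it for gradient descent. Since $2^d$ policies have pseudo-dimension at most $d$, Theorem 3.5 shows that Theorem 3.4 is optimal in one round up to the factor $\log(2\ell/d)$, for fixed $\omega$ and $\gamma$. We do not know whether another score removes that factor.

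## 4 Proofs

For $S\sim\mathrm{Bin}(n,r)$, we use the following standard bounds [17]:

- $P(\pm(S-nr)\ge ny)\le e^{-2ny^2}$ for $y\ge0$ (Hoeffding).
- $P(S\le nr/2)\le e^{-nr/8}$.
- $P(S\le ny)\le e^{-n\,\mathrm{kl}(y\|r)}$ for $0\le y\le r$, and this exponent is exact as $n\to\infty$.

We also use that $S$ has a median between $\lfloor nr\rfloor$ and $\lceil nr\rceil$ [18].

### 4.1 Proof of Theorem 3.1

The *cautious* policy always has $t=2$, so its cost is $1-1/e$. The *reckless* policy has $t=1$ with probability $\beta<1/e$ and collides otherwise. Its gap is $\epsilon=1/e-\beta$.

**Proof of (T1).** The reckless policy wins if it arrives in more than $n/e$ of the tasks of some learner. For one learner, call the probability of this $\pi(\beta)$. The second claim follows from $\pi(\beta)\ge\beta^n$.

For the first claim, let $\epsilon$ be the stated gap. Then $\beta(1-\beta)\ge1/6$. A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ [19]. Hence $\pi(1/e)\ge1/4$, the cases $n=1,2$ being immediate. A change of measure and the Cauchy–Schwarz inequality give
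$$\frac1{16}\le\pi(\beta)\Big(1+\frac{\epsilon^2}{\beta(1-\beta)}\Big)^n\le\pi(\beta)e^{6n\epsilon^2}\le\pi(\beta)\sqrt m.$$
So the reckless policy loses with probability at most $e^{-m\pi(\beta)}\le e^{-\sqrt m/16}$. ∎

**Proof of (T2).** If $\phi(1,\dots,1)<\phi(2,\dots,2)$, take the problem above with $\beta=1/10$. The reckless policy wins with probability tending to one, and its gap exceeds $1/4$. Otherwise, take two policies with constant arrival times $1$ and $2$. The slower one wins with probability at least $1/2$ and has gap $1-1/e>1/2$. ∎

### 4.2 Proof of Theorem 3.3

The following lemma shows that a deep binomial tail is sensitive to the parameter.

**Lemma 4.1.** *Let $h\ge1$ and $h'\ge\max\{h,5/2\}$. If $F_p(x)=e^{-h}$ and $F_{p'}(x)\ge e^{-h'}$, then*
$$p'-p\le(h'-h)\Big(\frac1n+\frac1{\sqrt{nh'}}\Big).$$

**Proof.** Assume $p'>p$ and put $H(r)\triangleq-\log F_r(x)$. If $x\le1$, then $F_r(x)=x(1-r)^n$. Thus $H'\ge n$, and the claim follows.

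Otherwise write $x=k+v$ with an integer $1\le k\le n$ and $0<v\le1$. We first show that $H$ is convex. For $k=n$, the function $F_r(x)=1-(1-v)r^n$ is concave in $r$. For $k<n$, we have $F_1(x)=0$ and
$$-\partial_rF_r(x)=nr^{k-1}(1-r)^{n-1-k}\Big[(1-v)\tbinom{n-1}{k-1}(1-r)+v\tbinom{n-1}{k}r\Big].$$
The right side is log-concave in $r$, and so is its tail integral [20]. Hence $H$ is convex in both cases.

Let $p_0\triangleq(k-1)/n$. The median bound gives $H(p_0)\le\log2<h$, so $p_0<p$. Put $g\triangleq H(p')\in[h,h']$. Hoeffding's inequality gives $p'-p_0\le1/n+\sqrt{g/(2n)}$. The slope of $H$ over $[p,p']$ is at least its slope over $[p_0,p']$. Therefore
$$p'-p\le\frac{g-h}{g-\log2}\Big(\frac1n+\sqrt{\frac g{2n}}\Big).$$
The right side increases with $g$, so we may replace $g$ by $h'$. Finally, $h'\ge5/2$ implies $h'-\log2\ge\max\{1,h'/\sqrt2\}$. ∎

**Proof of (T3).** For each learner $i$ and each of its at most $N$ policies, $F_{\eta(\theta)}(s^{[i]}(\theta))$ is uniform on $(0,1)$. With probability at least $1-\gamma$, all these values are at least $\gamma/(mN)$. Applying this to the winning report gives $\eta(\hat\theta)\le\bar\eta$. ∎

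**Proof of (T4).** Let $h\triangleq\log(\omega m/\log(1/\gamma))\ge1$, and choose $x$ with $F_p(x)=e^{-h}$. Assumption 3.2 and independence give
$$P(\hat s>x)\le(1-\omega e^{-h})^m\le\gamma.\tag{1}$$
Let $h'\triangleq\log(mN/\gamma)$. Then $h'-h=\Lambda\ge\log(4\log4)>3/2$. If $\hat s\le x$, every $r$ in the definition of $\bar\eta$ satisfies $F_r(x)\ge e^{-h'}$. Lemma 4.1 completes the proof. ∎

### 4.3 Proof of Theorem 3.4

#### 4.3.1 Preliminary results

**Theorem 4.2.** *A class of $\{0,1\}$-valued functions of VC dimension at most $d$ has the following properties.*

1. *(Sauer's lemma [17]). It has at most $(eM/d)^d$ patterns on $M\ge d$ points.*
2. *([21]). Every $\nu$-separated subset in $L_1(P)$ has at most $e(d+1)(2e/\nu)^d$ elements.*
3. *([3]; see [22, Theorem 2.11]). There is an absolute constant $C_1\ge1$ such that the following holds for $\nu,\zeta,\delta\in(0,1/2]$. If $n\ge C_1\zeta^{-2}\nu^{-1}(d\log\frac1\nu+\log\frac1\delta)$, then with probability at least $1-\delta$, every function of mean at most $\nu$ has empirical mean within $\zeta\nu$ of its mean.* ∎

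We need a uniform bound that keeps the exact binomial tail. Losing a constant factor in the exponent would cancel the gain from $m$.

**Lemma 4.3.** *For each learner, each $r\in[0,1]$ and each $x$,*
$$P\big(\exists\theta:\eta(\theta)\ge r+d/n,\ s^{[i]}(\theta)\le x\big)\le(6n/d)^{2d}F_r(x).$$

**Proof.** Denote the left side by $\pi$. Draw a pool of $M\triangleq\lceil2n^2/d\rceil$ independent task–deadline pairs. Draw $n$ indices into the pool with replacement, and use those pairs and a uniform $V$ to score policies. Let $G$ be the event that some policy has score at most $x$ and misses at least a fraction $r$ of the pool's deadlines. Conditioning on the pool and using Sauer's lemma gives $P(G)\le(eM/d)^dF_r(x)$.

Since $M\ge2n$, the indices are distinct with probability at least $e^{-n^2/M}\ge e^{-d/2}$. Given distinct indices, the selected pairs are i.i.d. So, with probability $\pi$, some $\theta$ with $\eta(\theta)\ge r+d/n$ has score at most $x$. Choose such a $\theta$ as a function of these pairs and $V$.

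The other $M-n$ pairs are independent of this choice. With probability at least $1/2$, the policy $\theta$ misses at least $(M-n)\eta(\theta)-1$ of their deadlines. Its miss frequency in the pool is then at least $\eta(\theta)-(n+1)/M\ge r$. Thus $P(G)\ge\frac12e^{-d/2}\pi$. Since $M\le3n^2/d$ and $6e^{3/2}<36$, the lemma follows. ∎

#### 4.3.2 Proof of the theorem

Keep $h$ and $x$ from (1), and put $L\triangleq2d+\log(m/\gamma)$. For $A\ge e^{2d}$, define
$$h_A\triangleq\log\frac{mA}\gamma\ge L,\qquad\epsilon_A\triangleq\frac{3\big(\log A+2\log(1/(\omega\gamma))\big)}{\sqrt{n\ell}}.$$
Lemma 4.1 gives
$$F_r(x)\le\gamma/(mA)\quad\text{whenever }p+\epsilon_A\le r\le1.\tag{2}$$
By (1), it suffices to show that, with probability at least $1-3\gamma$, no policy violating the claimed bound has score at most $x$ at any learner. If a cost threshold below exceeds one, there is nothing to prove. Let $c_0\triangleq1/(36C_1)$.

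*Case 1: $L^3>c_0nd^2$.* Take $A=(6n/d)^{2d}$. By Lemma 4.3, (2) and a union bound over the learners, with probability at least $1-\gamma$ no policy with $\eta\ge p+\epsilon_A+d/n$ scores at most $x$. We have $n/d\le(\ell/d)^3/c_0$, whether $\ell=L$ or $\ell=n$. Hence $\log A=O(d\log(2\ell/d))$. Also $d/n\le d/\sqrt{n\ell}$, which proves the bound.

*Case 2: $L^3\le c_0nd^2$.* Now $\ell=L$. Set
$$\nu\triangleq(d/L)^2,\qquad\zeta\triangleq\sqrt{9C_1L/(n\nu)}\le\tfrac12,\qquad A\triangleq(8L/d)^{2d}.$$
The functions $f_\theta(1-f_{\theta'})$ have VC dimension at most $10d$, because $(10e)^{2d}<2^{10d}$. Moreover, $10d\log(1/\nu)+\log(m/\gamma)\le9L$. Apply part 3 of Theorem 4.2 with $\delta=\gamma/m$. With probability at least $1-\gamma$, for all $i$ and all pairs with $\mathbb E|f_\theta-f_{\theta'}|\le\nu$,
$$s^{[i]}(\theta')-s^{[i]}(\theta)\le n(\eta(\theta')-\eta(\theta))+2n\zeta\nu.\tag{3}$$

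Put $w\triangleq3n\zeta\nu$, $\Delta\triangleq(2w+8h_A)/n$ and $r\triangleq p+\epsilon_A$. By part 2 of Theorem 4.2, the set $\{\theta:\eta(\theta)\ge r+\Delta\}$ splits into at most $e(d+1)(4e/\nu)^d\le A$ cells of $L_1$-diameter at most $\nu$. In each cell, choose a representative whose cost is within $\zeta\nu$ of the infimum over the cell. By (3), if a policy in a cell scores at most $x$, then its representative scores at most $x+w$.

Realize the binomial counts by thresholding the same $n$ uniform variables. This coupling and (2) give
$$F_{r+\Delta}(x+w)\le F_r(x)+P(\mathrm{Bin}(n,\Delta)<w)\le\frac\gamma{mA}+e^{-n\Delta/8}\le\frac{2\gamma}{mA}.$$
So, with probability at least $1-2\gamma$, no representative scores at most $x+w$ at any learner.

Finally, $\zeta\nu=3\sqrt{C_1}\,d/\sqrt{nL}$, $h_A\le7L$ and $L/n\le d/\sqrt{nL}$. Thus $\Delta=O(d/\sqrt{n\ell})$, and $\epsilon_A+\Delta$ has the required order. ∎

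### 4.4 Proof of Theorem 3.5

In this subsection, $\ell\triangleq\min\{n,\log(mN)\}$.

#### 4.4.1 Upper bound

For $m\ge6$, apply Theorem 3.3 with $p=\eta_*$, $\omega=1$ and $\gamma=1/8$. Then $\Lambda\le5.1\log N$, so the gap is at most $11\log N/\sqrt{n\ell}$ with probability at least $3/4$.

For $m\le5$, the winning report minimizes the miss count. Hoeffding's inequality and a union bound give, with probability at least $3/4$, a gap of at most
$$\sqrt{2\log(40N)/n}\le7\log N/\sqrt{n\ell}.$$
In both cases the gap is also at most one. ∎

#### 4.4.2 Lower bound

**Definition 4.4** *(Hard instances).* Fix $0<p<p'<1$. In each task, the $N$ policies independently either collide or arrive at time one. Under $P_0$, each collides with probability $p'$. Under $P_j$, policy $j$ collides with probability $p$ and the others with probability $p'$. ∎

A view $D$ consists of an $N\times n$ table of outcomes and private random numbers. If row $j$ contains $S_j$ collisions, then
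$$\lambda_j(D)\triangleq\frac{dP_j}{dP_0}(D)=e^{n\psi(S_j/n)},\qquad\psi(y)\triangleq y\log\frac p{p'}+(1-y)\log\frac{1-p}{1-p'}.$$
The affine function $\psi$ is decreasing, and $\psi(y)=\mathrm{kl}(y\|p')-\mathrm{kl}(y\|p)$ on $[0,1]$. We also write $P_j$ for the joint law of all views. We bound the average success probability
$$\bar P\triangleq\frac1N\sum_{j=1}^NP_j(\hat\theta=j).$$
By conditioning, these bounds also hold for protocols with shared randomness.

**Lemma 4.5.** *For every one-round protocol and every $R\ge1$,*
$$\bar P\le mP_1(\lambda_1>R)+\frac{R^2+m^2P_0(\lambda_1<1/R)}N.$$

**Proof.** Let $o(i,D)$ be the output when learner $i$ wins with view $D$. Let $W_l=W_l(i,D)$ be the set of views with which learner $l$ would beat it. Then
$$P_j(\hat\theta=j)\le mP_j(\lambda_j>R)+R\sum_i\int\mathbf 1\{o(i,D)=j\}\prod_{l\ne i}\big(1-P_j(W_l)\big)\,P_0(dD).$$
With $\kappa\triangleq P_0(\lambda_1<1/R)$, we have $P_j(W_l)\ge(P_0(W_l)-\kappa)/R$. Hence the product is at most
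$$\prod_{l\ne i}\big(1-P_0(W_l)/R\big)+m\kappa/R,$$
which does not depend on $j$.

Consider an auxiliary round in which the views have law $P_0$ and each learner takes part independently with probability $1/R$. Learner $i$ wins that round with probability $R^{-1}\int\prod_{l\ne i}(1-P_0(W_l)/R)\,P_0(dD)$. These probabilities sum to at most one. Summing the first display over $j$ proves the lemma. ∎

Take $\epsilon=\Gamma/50$, $p'=1/2$ and $p=1/2-\epsilon$. Then
$$|\log\lambda_1|=\Big|\frac n2\log(1-4\epsilon^2)+\Big(\frac n2-S_1\Big)\log\frac{1+2\epsilon}{1-2\epsilon}\Big|\le3n\epsilon^2+5\epsilon\Big|S_1-\frac n2\Big|.$$
Under both $P_0$ and $P_1$, we have $|S_1-n/2|\le n\epsilon+2\sqrt{n\ell}$ except with probability at most $2(mN)^{-8}$. This is trivial if $\ell=n$ and follows from Hoeffding's inequality otherwise.

The definition of $\Gamma$ gives $\epsilon\sqrt{n\ell}\le(\log N)/50$ and $\epsilon\le\sqrt{\ell/n}/50$. So, outside the exceptional event,
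$$|\log\lambda_1|\le8n\epsilon^2+10\epsilon\sqrt{n\ell}\le\tfrac14\log N.$$
Lemma 4.5 with $R=N^{1/4}$ now gives $\bar P\le2^{-7}+2^{-1/2}+2^{-8}<3/4$. Every wrong output has gap $\epsilon$, so $\epsilon^*\ge\Gamma/50$. ∎

### 4.5 Proof of Theorem 3.6

Note that $a_K=(K-1)\psi(p)+\psi(q)$, and that $q<p$ because $b>0$.

#### 4.5.1 Proof of (T5)

Fix $0<\delta<\min\{p-q,p'-p\}$. Let learners $1,\dots,K-1$ win the first $K-1$ rounds. Discard each policy that misses more than a fraction $p+\delta$ of their pooled deadlines. Nothing is discarded if $K=1$. In the last round, the other $m'=m-K+1$ learners run Algorithm 1 with exact minimization over the surviving policies.

Choose $x$ with $F_p(x)=n/m'$. With probability tending to one, a fixed optimal policy survives and scores at most $x$ at one of these learners.

Since $\mathrm{kl}(q+\delta\|p)<b$, we have $x\le n(q+\delta)$ for large $n$. A change of measure then gives
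$$m'F_{p'}(x)\le m'F_p(x)e^{-n\psi(q+\delta)}=ne^{-n\psi(q+\delta)}.$$
A policy with $\eta\ge p'$ survives with probability at most $e^{-n(K-1)\mathrm{kl}(p+\delta\|p')}$, independently of the last $m'$ samples. So the probability that some such policy survives and scores at most $x$ is at most
$$Nn\exp\big(-n[(K-1)\,\mathrm{kl}(p+\delta\|p')+\psi(q+\delta)]\big).$$
If $a<a_K$ and $\delta$ is small, this tends to zero. ∎

#### 4.5.2 Proof of (T6)

Use the instances of Definition 4.4. We show that the winners' outcomes for the optimal policy remain typical in every round, so that the broadcasts cannot identify it.

Choose $\delta_0>0$ with $(K-1)\psi(p-\delta_0)+\psi(q-\delta_0)<a$. Put $R_0\triangleq e^{n\psi(p-\delta_0)}$ and $R_1\triangleq e^{n\psi(q-\delta_0)}$, so that $1\le R_0\le R_1$. Fix $M\ge1$ and $\delta\in(0,1/8]$. For large $n$,
$$P_j(\lambda_j>R_0)\le\delta,\qquad P_j(\lambda_j>R_1)\le\delta/m.\tag{4}$$
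The first bound is the law of large numbers. The second event is empty if $q\le\delta_0$. Otherwise the second bound follows from $\mathrm{kl}(q-\delta_0\|p)>b$.

We may assume that no learner wins twice. Indeed, run each round among the learners not yet heard. Everyone can compute the scores of those already heard, and hence can reconstruct the original broadcast.

*Part (i): Low-score sets.* A transcript is a sequence $\tau=(i_1,D_1,\dots,i_k,D_k)$ of winners and views. Write $\tau_k$ for the actual transcript after $k$ rounds. For an unheard learner $i$, let $A_i^\tau$ be the set of views with which it would have lost all $k$ rounds. Under $P_j$ and given $\tau_k=\tau$, the unheard views are independent with laws $P_j(\cdot\mid A_i^\tau)$.

Order the pairs $(i,D)$ with $i$ unheard and $D\in A_i^\tau$ by their score in round $k+1$. Break ties by index, and then by a spare uniform variable appended to each view. Give the pairs the measure (counting)$\,\times P_0$, which has no atoms in this order. Take an initial segment of mass $M$, and denote its sections by $B_i^\tau\subseteq A_i^\tau$. Thus
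$$\sum_iP_0(B_i^\tau)=M.$$

We make this construction recursively for *admissible* transcripts, meaning those in which each winning pair belongs to the segment built from the preceding transcript. Enough mass is always available. A view outside $A_i^\tau$ belongs to the segment of the first round in which it would have won. So the available mass is at least $m-K-KM$, which exceeds $M$ for large $n$.

Call $\tau$ *$j$-regular* if it is admissible and all its views satisfy $\lambda_j\le R_0$. With respect to $(\text{counting}\times P_0)^k$, the admissible transcripts of length $k$ have mass $M^k$. Under $P_j$, the density of $\tau_k$ is at most $\prod_{l\le k}\lambda_j(D_l)$. Hence, for any sets $\mathcal L(\tau)\subseteq\{1,\dots,N\}$,
$$\sum_jP_j\big(\tau_k\text{ is $j$-regular},\ j\in\mathcal L(\tau_k)\big)\le(MR_0)^k\sup_\tau|\mathcal L(\tau)|.\tag{5}$$

*Part (ii): A round can target few policies.* Fix an admissible $\tau$ of length less than $K$. The function $g\triangleq M^{-1}\sum_i\mathbf 1_{B_i^\tau}$ is a probability density with respect to $P_0$, and $g\le m$. Let $g_j$ be the density of its marginal on row $j$.

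The rows are independent under $P_0$, so relative entropy is superadditive over them. It also dominates squared Hellinger distance. Therefore
$$\sum_j\mathbb E_0(\sqrt{g_j}-1)^2\le\sum_j\mathbb E_0[g_j\log g_j]\le\mathbb E_0[g\log g]\le\log m.$$
Call $j$ *targeted* at $\tau$ if $\mathbb E_0(\sqrt{g_j}-1)^2>\delta/R_1$. At most $R_1\delta^{-1}\log m$ policies are targeted.

If $j$ is not targeted, then $\mathbb E_j[(\sqrt{g_j}-1)^2;\lambda_j\le R_1]\le\delta$. For every event $Y$ determined by row $j$, we have $\sum_iP_j(B_i^\tau\cap Y)=M\,\mathbb E_j[g_j;Y]$. Combine these facts with (4) and the elementary inequalities
$$\tfrac12-(\sqrt z-1)^2\le z\le2+2(\sqrt z-1)^2\qquad(z\ge0).$$
With $Y_j\triangleq\{R_0<\lambda_j\le R_1\}$, we obtain
$$\sum_iP_j(B_i^\tau)\ge M/4,\qquad\sum_iP_j(B_i^\tau\cap Y_j)\le4M\delta.\tag{6}$$

*Part (iii): Regularity persists.* Let $G$ be the event that $\tau_k$ is $j$-regular and $j$ is not targeted at $\tau_k$. If some unheard view lies in its set $B_i^{\tau_k}$, then so does the winner's. So, on $G$, the transcript $\tau_{k+1}$ can fail to be $j$-regular in only three ways.

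1. No unheard view lies in its set $B_i^{\tau_k}$. By conditional independence, the inclusion $B_i^\tau\subseteq A_i^\tau$ and (6), this has probability at most $e^{-M/4}$.
2. Some view has $\lambda_j>R_1$. By (4), this has probability at most $\delta$.
3. Some unheard learner $i$ has its view in $B_i^{\tau_k}\cap Y_j$.

To bound the third probability, let $\tau^{-i}$ be the transcript of $k$ rounds when the scores of learner $i$ are ignored. It is independent of the view of learner $i$, and it equals $\tau_k$ whenever $i$ is unheard. Define $\varphi_i(\tau)\triangleq P_j(B_i^\tau\cap Y_j)$ if $\tau$ satisfies the conditions defining $G$ and $i$ is unheard in $\tau$. Otherwise set $\varphi_i(\tau)\triangleq0$. By (4), $\varphi_i\le\delta$.

The third probability is at most $\sum_i\mathbb E_j[\varphi_i(\tau^{-i})]$. Fewer than $K$ learners have been heard, so (6) gives
$$\sum_i\varphi_i(\tau^{-i})\le\sum_{i\text{ unheard}}\varphi_i(\tau_k)+K\delta\le(4M+K)\delta.$$

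*Part (iv): Conclusion.* The empty transcript is $j$-regular. If the output is $j$, then one of three things happens. Regularity is first lost on $G$ in some round, or $j$ is targeted at a $j$-regular $\tau_k$ with $k<K$, or $\tau_K$ is $j$-regular and yields the output $j$. Part (iii) bounds the first event, and (5) bounds the other two. Hence
$$\bar P\le K\big(e^{-M/4}+(4M+K+1)\delta\big)+\frac{K(MR_0)^{K-1}R_1\log m}{\delta N}+\frac{(MR_0)^K}N.$$
The last two terms vanish as $n\to\infty$, by the choice of $\delta_0$ and because $\log m=O(n)$. Letting $\delta\to0$ and then $M\to\infty$ shows that $\bar P\to0$. For each $n$, some $j$ has $P_j(\hat\theta=j)\le\bar P$. ∎

## 5 Numerical Example

We evaluate the problem of Section 4.1 with $\beta=0.1$ and $n=10$, the sample size used in [1]. The cautious policy never collides, while the reckless policy collides in 90% of the tasks. All numbers below come from binomial formulas.

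Let $\alpha_k\triangleq P(\mathrm{Bin}(10,1/e)\ge k)$ and $\beta_k\triangleq P(\mathrm{Bin}(10,0.1)\ge k)$. The empirical cost selects the reckless policy with probability exactly $1-(1-\beta_4)^m$. For every $k$, the deadline rule selects it with probability at most $(1-\alpha_k)^m+m\beta_k$. Table 1 uses $k=5,6,7,8$ in its four columns.

| Number of learners $m$ | 8 | 100 | 300 | 1000 |
|---|---|---|---|---|
| Empirical Kruzkov cost | 0.098 | 0.724 | 0.979 | >0.999 |
| Deadline rule (upper bound) | 0.079 | 0.015 | 0.003 | 0.0015 |

*Table 1. Probability that the Cloud selects the reckless policy.*

For a single learner, the added noise is harmful. The deadline score then strictly prefers the reckless policy with probability about $0.037$, compared with $0.013$ for the empirical cost.

## 6 Conclusion

A Cloud that only selects can beat the statistical limit of a single learner, provided that the score is chosen correctly. With the empirical Kruzkov cost, additional learners favor reckless policies. With random deadlines, they reduce the worst-case gap at the best rate available in one round, and each further round adds the worth of one ordinary learner to the large-deviation threshold. Open problems include the remaining logarithmic factor for infinite classes and the minimax rate when the number of rounds grows.
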